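# Facial Reduction and a Shortest Extended Dual System for Semidefinite Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite program

$$\sup\{\,\langle C,X\rangle \mid \langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\ \ X\succeq 0\,\} \qquad (P)$$

on a separable Hilbert space, where the data are bounded operators, $b\neq0$, and $X$ is of trace class. Ramana's extended dual is not exact in this setting. Assuming no constraint qualification, we

- construct an exact dual, and an exact alternative system, of the same kind as $(P)$ and with $m+1$ equations. Only one equation depends on the (normalized) data, and it does so quadratically.
- prove that in infinite dimension, for $m\ge2$, no construction that is continuous in the data achieves either with $m$ equations.
- characterize the value functions of continuously parametrized programs with $m\geq2$ equations: they are the functions whose strict superlevel sets lie in the Borel class $\Sigma^0_m$.

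## 1 Introduction

**Duality with finitely many equations** Let $H$ be a real separable Hilbert space. In $(P)$ the operators $A_i$ and $C$ are bounded and self-adjoint, and $\langle A,X\rangle=\operatorname{tr}(AX)$. We write $\omega$ for the data, and $\operatorname{val}(\omega)\in[-\infty,\infty]$ for the optimal value. After scaling we may assume that the data are *normalized*: $\|A_i\|,\|C\|,|b_i|\le1$. An example is the optimization of one expectation value over all quantum states with finitely many prescribed expectation values.

Without a constraint qualification (CQ), the Lagrange dual of $(P)$ may have a different value, and infeasibility may have no Farkas certificate.

**The finite dimensional case** The Facial Reduction Algorithm (FRA) of Borwein and Wolkowicz [2] restores duality by passing to the minimal cone. Ramana [13] found an Extended Dual System (EDS): an exact dual, written down from the data, which is again a semidefinite program. The two approaches were connected in [14]. Pataki [11, 12] obtained the EDS by translating the FRA into a conic system. He asked how long such a representation must be, and which other cones admit one.

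For $(P)$ the FRA is still finite, but its usual translation fails. Ramana's dual can have a gap when $m=2$, however many stages it is given (Example 4.1). So two questions remain. Does $(P)$ have an exact dual of its own kind? If so, how many equations does that dual need?

**Related Literature** Further exact duals in finite dimension are due to Klep and Schweighofer [7], Liu and Pataki [10], and Hu [5]. Programs with an infinite dimensional variable and finitely many constraints were studied by Borwein and Lewis [1] under a CQ, and by Lewis [9] using facial reduction. Duffin [3] replaced multipliers by sequences of approximate multipliers. Kortanek and Zhang [8] related exact duality in semi-infinite and in semidefinite programming. We know of no earlier exact dual of $(P)$ within the class of $(P)$.

**One more equation** We answer both questions.

**Theorem 1.1. (An exact dual)** *Fix $H$ and $m\ge1$. There are a separable Hilbert space $G$, bounded self-adjoint operators $Q_0,Q_2,\dots,Q_{m+1}$ on $G$, and a bounded operator $M(\omega)$ with domain $G$, affine in $\omega$, with the following property. For all normalized data with $b\ne0$, the program*

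$$\left.\begin{array}{rl}\inf & \langle Q_0,Z\rangle\\ \text{s.t.} & \langle M(\omega)^*M(\omega),Z\rangle=0\\ & \langle Q_j,Z\rangle=0\quad(j=2,\dots,m)\\ & \langle Q_{m+1},Z\rangle=1,\quad Z\succeq0\end{array}\right\}\qquad (D)$$

*has value $\operatorname{val}(\omega)$. If this value is finite, it is attained by an operator of rank one.*

*With another choice of $G$, $M$ and the $Q_j$, the constraints of $(D)$ are feasible iff $(P)$ is infeasible.*

The first constraint says $M(\omega)Z=0$. Thus, as in [11], the data act on the extended system only through a subspace.

**Theorem 1.2. (It is shortest)** *Let $H$ be infinite dimensional and $m\geq2$. Suppose a rule assigns to all normalized data with $b\neq 0$ a minimization program with at most $m$ equations, over the positive trace class operators on a fixed separable Hilbert space. Suppose the rule is continuous from the norm topology to the strong operator topology. Then*

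*(1) for some $(P)$ with finite value, the assigned program has a different value;*

*(2) for some $(P)$, the two programs are both feasible or both infeasible.*

Both results come from measuring exactly what $m$ equations can express. Recall that $\Sigma^0_1$ denotes the open sets, $\Sigma^0_2$ the $F_\sigma$ sets, and so on. We say that an extended real function $v$ has *level* $k$ if $\{v>r\}\in\Sigma^0_k$ for all real $r$.

**Theorem 1.3. (Value functions)** *Let $\Omega$ be a set of $p$-tuples of self-adjoint contractions on $H$, with the strong topology. Let $m\ge2$ and $v:\Omega\to[-\infty,\infty]$. The following are equivalent.*

*(1) $v$ has level $m$.*

*(2) $v$ is the value of a program of the form $(P)$, on some separable Hilbert space, with $m$ equations and $b\neq0$, whose data are bounded, strongly continuous functions on $\Omega$.*

*(3) The same holds with normalized data that are all constant, except that $A_1=M(\omega)^*M(\omega)$ for an affine map $M$ of the form (2.1) below.*

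The FRA gives (2) $\Rightarrow$ (1): each equation it removes costs one level. The main construction goes the other way, and turns each level into one equation.

Section 2 collects preliminaries. Section 3 analyzes the FRA. Section 4 repairs Ramana's system, keeping its multipliers, at the price of infinitely many constraints. Section 5 proves the three theorems, and Section 6 shows that several other forms of exact duality are impossible.

## 2 Preliminaries

**Operators** All Hilbert spaces are real and separable. The variables $X$ and $Z$ are always of trace class. We write $\mathcal AX=(\langle A_i,X\rangle)_i$ and $\mathcal A^*y=\sum_i y_iA_i$. Bounded quadratic forms are identified with self-adjoint operators.

Let $\mathcal B$ be the set of self-adjoint contractions on $H$, with the strong topology. It is separable and metrizable. On bounded sets multiplication is strongly continuous, and so is $A\mapsto\langle A,X\rangle$ for fixed $X$. Identifying $b_i$ with $b_iI$, we regard normalized data as points of $\mathcal B^{2m+1}$.

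**Pencils** A *pencil* on a Hilbert space $G$ is a function of $\omega=(\omega_1,\dots,\omega_p)\in\mathcal B^p$ of the form

$$M(\omega)=M_0+\sum_{i=1}^pL_i(\omega_i\otimes I)R_i. \tag{2.1}$$

Here $R_i:G\to H\otimes\ell^2$, $L_i:H\otimes\ell^2\to G'$ and $M_0:G\to G'$ are fixed bounded operators. The function $M^*M$ is bounded, and continuous in both the norm and the strong topologies.

Countably many pencils on $G$ can be stacked into one, after multiplying them by small positive constants. The kernel of the stack is the intersection of the kernels.

**Borel classes** In a metrizable space, $\Pi^0_k$ consists of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ of the countable unions of $\Pi^0_k$ sets. A map is *$\Sigma^0_k$-measurable* if preimages of open sets are in $\Sigma^0_k$. We use the following facts from [6, Sections 22 and 24].

- **(B1)** The class $\Sigma^0_k$ is closed under countable unions, finite intersections and continuous preimages. We have $\Sigma^0_k\cup\Pi^0_k\subseteq\Sigma^0_{k+1}$. The $\Sigma^0_k$ sets of a subspace are the traces of those of the whole space.
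- **(B2)** A pointwise limit of $\Sigma^0_k$-measurable maps is $\Sigma^0_{k+1}$-measurable. Under a $\Sigma^0_2$-measurable map, the preimage of a $\Sigma^0_k$ set is in $\Sigma^0_{k+1}$.
- **(B3)** For every $k$, a nondegenerate compact interval has a subset in $\Sigma^0_k\setminus\Pi^0_k$.

**Minimal cones** If $(P)$ is feasible, let $H_{\min}$ be the closed span of the ranges of its feasible solutions, and $P_{\min}$ the projection onto it. The minimal cone and its dual are

$$F_{\min}=\{X\succeq0\mid X=P_{\min}XP_{\min}\},\qquad F_{\min}^*=\{S\mid P_{\min}SP_{\min}\succeq0\}.$$

**Standing assumption** For the program $(P)$ we assume throughout that

$$\boxed{\text{the data are normalized, and } b\neq0.}$$

## 3 Facial Reduction in Hilbert Space

**The algorithm** The following is the method of [2, 9], specialized to $(P)$. We write $P_j$ for the projection onto $H_j$.

> **Initialization:** Let $H_0=H$ and $j=0$.
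>
> **while** some $y$ has $\langle b,y\rangle=0$ and $0\neq P_j(\mathcal A^*y)P_j\succeq0$
>
> &emsp;Let $y^{j+1}=y$, $\ H_{j+1}=H_j\cap\ker\big(P_j(\mathcal A^*y)P_j\big)$, $\ j=j+1$.
>
> **end while**

**Theorem 3.1.** *Suppose $(P)$ is feasible. The algorithm stops after at most $m-1$ steps, with $H_j=H_{\min}$. If $\operatorname{val}(\omega)$ is finite, then*

$$\operatorname{val}(\omega)=\min\{\langle b,y\rangle\mid \mathcal A^*y-C\in F^*_{\min}\}.$$

**Proof** By induction, every feasible $X$ has its range in every $H_j$. The compressions of $\mathcal A^*y^1,\dots,\mathcal A^*y^j$ to $H_j$ vanish, while that of $\mathcal A^*y^{j+1}$ does not. So the $y^j$ are linearly independent in $b^\perp$, and there are at most $m-1$ of them.

At termination let $F=\{X\succeq0\mid X=P_jXP_j\}$. The cone $\mathcal AF$ has no proper supporting hyperplane at $b$, so $b\in\operatorname{ri}\mathcal AF$. For $\xi\in H_j$ and small $\varepsilon>0$ we get $b-\varepsilon\mathcal A(\xi\xi^*)\in\mathcal AF$. Hence some feasible $X$ satisfies $X\succeq\varepsilon\xi\xi^*$, and $H_j=H_{\min}$.

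The function $b'\mapsto\sup\{\langle C,X\rangle\mid X\in F,\ \mathcal AX=b'\}$ is concave and positively homogeneous. If it is finite at $b$, it has a supergradient $y$ there. By homogeneity, $\langle b,y\rangle=\operatorname{val}(\omega)$ and $\mathcal A^*y-C\in F_{\min}^*$. Weak duality finishes the proof. ■

**The cost of a step** Passing to a kernel takes one limit. Choosing $y$ may take another. The point of the next proof is that the second limit is needed only when two equations can be removed at once.

**Lemma 3.2.** *For $k\ge0$, let $S_k$ be the set of $(A_1,\dots,A_k,B_1,B_2)\in\mathcal B^{k+2}$ for which*

$$X\succeq0,\qquad \mathcal AX=0,\qquad \langle B_1,X\rangle>0,\qquad\langle B_2,X\rangle>0 \tag{3.1}$$

*is feasible. Then $S_k\in\Sigma^0_{k+1}$.*

**Proof** The set $S_0$ is open. Let $k\geq1$, and use induction. For $\omega\in\mathcal B^{k+2}$ put

$$Y(\omega)=\{y\in\mathbb R^k\mid \|y\|=1,\ \mathcal A^*y\succeq0\}.$$

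The graph of $Y$ is closed. We will repeatedly use that projecting along a compact factor preserves closedness. Split $\mathcal B^{k+2}$ into three sets:

- $\Omega_0$, where $Y(\omega)$ is empty. It is open.
- $\Omega_2$, where $Y(\omega)$ contains two independent vectors. It is the union of the closed sets $\Omega_2^{ijn}$, on which some $y,y'\in Y(\omega)$ satisfy $|y_iy'_j-y_jy'_i|\ge1/n$.
- $\Omega_1$, the rest. It is in $\Pi^0_2$, and it is closed if $k=1$. In either case it is in $\Sigma^0_{k+1}$.

If $\|y\|\le2$ and $\mathcal A^*y\succeq0$, let $\kappa(\omega,y)$ arise from $\omega$ by replacing each operator $A$ with $PAP$, where $P$ projects onto $\ker\mathcal A^*y$. The projection $P$ is the strong limit of $(I-\mathcal A^*y/2k)^n$. Hence $\kappa$ is a pointwise limit of continuous maps, and is $\Sigma^0_2$-measurable. Every solution of (3.1) satisfies $X=PXP$. Therefore $\omega\in S_k$ iff $\kappa(\omega,y)\in S_k$.

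*The set $\Omega_0$.* Here the cone $\{\mathcal AX\mid X\succeq0\}$ lies in no half-space, so it equals $\mathbb R^k$. Choose $X_i^\pm\succeq0$ whose images are plus and minus the unit vectors, and let $X$ solve (3.1). For nearby data $\mathcal A'$, the convex hull of the points $\mathcal A'X_i^\pm$ contains a fixed ball around $0$, while $\mathcal A'X$ is small. Adding to $X$ a small nonnegative combination of the $X_i^\pm$ restores the equations, and keeps the strict inequalities. So $S_k\cap\Omega_0$ is open.

*The set $\Omega_1$.* For an index $i$ and a sign $\sigma$, consider the relatively closed subset of $\Omega_1$ on which some $y\in Y(\omega)$ has $\sigma y_i\ge1/k$. These subsets cover $\Omega_1$. On each of them this $y$ is unique. It has a closed graph and values in a compact set, so it is continuous in $\omega$.

In $\kappa(\omega,y)$ the $i$th equation follows from the others. Deleting it gives a $\Sigma^0_2$-measurable map, under which $S_k$ is the preimage of $S_{k-1}\in\Sigma^0_k$. By (B1) and (B2), $S_k\cap\Omega_1\in\Sigma^0_{k+1}$.

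*The set $\Omega_2$.* Let $\gamma$ map the Cantor set continuously onto the set of pairs of unit vectors. For $\omega\in\Omega_2^{ijn}$, let $\tau(\omega)$ be the least point such that $(y,y')=\gamma(\tau(\omega))$ witnesses $\omega\in\Omega_2^{ijn}$. The sets $\{\tau\le a\}$ are closed. Hence $\omega\mapsto(\omega,y+y')$ is $\Sigma^0_2$-measurable.

Both $\mathcal A^*y$ and $\mathcal A^*y'$ vanish on $\ker \mathcal A^*(y+y')$. So in $\kappa(\omega,y+y')$ equations $i$ and $j$ follow from the others, and can be deleted. Thus $S_k\cap\Omega_2^{ijn}$ is the preimage of $S_{k-2}\in\Sigma^0_{k-1}$ under a composition of two $\Sigma^0_2$-measurable maps. It is in $\Sigma^0_{k+1}$. ■

**Theorem 3.3.** *The function $\operatorname{val}$ has level $m$. The data for which $(P)$ is feasible form a $\Sigma^0_m$ set.*

**Proof** Work on the open set where $b_j\ne0$. Rescaling $X$ shows that $\operatorname{val}(\omega)>r$ iff some $X\succeq0$ satisfies

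$$\langle b_jA_i-b_iA_j,X\rangle=0\ \ (i\ne j),\qquad\langle b_jA_j,X\rangle>0,\qquad\langle b_j^2C-rb_jA_j,X\rangle>0.$$

Divide these operators by $2+|r|$, and apply Lemma 3.2 with $k=m-1$. The feasible data are the union of the sets $\{\operatorname{val}>-n\}$. ■

## 4 A First Extended Dual System

Following the pattern of [11], we record a run of the FRA in the system

$$\left.\begin{array}{ll}U_0=0,\quad U_j\succeq0 &(j=1,\dots,m)\\ \operatorname{ran}W_j\subseteq\operatorname{cl}\operatorname{ran}(U_0+\dots+U_{j-1})&(j=1,\dots,m)\\ U_j+W_j+W_j^*=\mathcal A^*y^j,\quad\langle b,y^j\rangle=0&(j=1,\dots,m-1)\end{array}\right\}\qquad(EXT)$$

in bounded operators $U_j,W_j$. In finite dimension, the inclusion $\operatorname{ran}W\subseteq\operatorname{ran}U$ can be written as

$$\begin{pmatrix}U&W\\W^*&\beta I\end{pmatrix}\succeq0\quad\text{for some }\beta, \tag{4.1}$$

which leads to Ramana's dual. In Hilbert space, (4.1) is too restrictive.

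**Example 4.1.** Let $H$ have the basis $e_0,e_1,\dots$, and take

$$A_1=\operatorname{diag}(0,1,\tfrac12,\tfrac13,\dots),\quad A_2=I,\quad b=(0,1),\quad C=I-e_0e_0^*.$$

The only feasible solution is $e_0e_0^*$, so the value is $0$.

Now use (4.1) in $(EXT)$, with any finite number of stages. Each $\mathcal A^*y^j$ is compact, and (4.1) makes $W$ compact whenever $U$ is. By induction all $W_j$ are compact. The last constraint of the dual reads $y_1A_1+y_2I-C=U+W+W^*$ with $U\succeq0$. Testing it on $e_n$ and letting $n\to\infty$ gives $y_2\geq1$. So the dual value is at least $1$.

The repair is to let $W$ decay to zero through a sequence of steps of the form (4.1). Fix a compact, injective, self-adjoint operator $T$ on $H$.

**Theorem 4.2. (Representing $F^*_{\min}$)**

*(1) If $(P)$ is feasible, then $F^*_{\min}$ is the set of operators $U_m+W_m+W_m^*$ arising from solutions of $(EXT)$.*

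*(2) Let $U\succeq0$. Then $\operatorname{ran}W\subseteq\operatorname{cl}\operatorname{ran}U$ iff there are operators $V_n$ with $\|V_n\|\to0$ and*

$$V_0=WT,\qquad\begin{pmatrix}U&V_n-V_{n+1}\\ (V_n-V_{n+1})^*&I\end{pmatrix}\succeq0\quad(n\ge0).$$

**Proof of (1)** Suppose $U_0,\dots,U_{j-1}$ vanish on $H_{\min}$. Then $P_{\min}W_j=0$. If $j<m$, every feasible $X$ has $\langle U_j,X\rangle=\langle b,y^j\rangle=0$, so $U_j$ also vanishes on $H_{\min}$. For $j=m$ we obtain $U_m+W_m+W_m^*\in F^*_{\min}$.

Conversely, take the $y^j$ from the FRA. If it stops early, continue with $y^j=0$ and $H_j=H_{\min}$. Let $D_j=\mathcal A^*y^j$ for $j<m$, and let $D_m\in F^*_{\min}$ be arbitrary. Put

$$U_j=P_{j-1}D_jP_{j-1},\qquad W_j=\tfrac12(I-P_{j-1})D_j(I+P_{j-1}).$$

Then $D_j=U_j+W_j+W_j^*$ and $\ker(U_0+\dots+U_{j-1})=H_{j-1}$. So $(EXT)$ holds.

**Proof of (2)** Suppose the $V_n$ exist, and $U\xi=0$. Then $V_n^*\xi$ does not depend on $n$, so it is zero. Hence $TW^*\xi=0$, and $W^*\xi=0$.

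Conversely, take $V_n=(I-\varepsilon U)^nWT$ with small $\varepsilon>0$. The operator $WT$ is compact, with range orthogonal to $\ker U$, so $\|V_n\|\to0$. Also $V_n-V_{n+1}=\varepsilon UV_n$, and $\varepsilon^2UV_nV_n^*U\preceq U$. ■

With Theorem 3.1 this gives an exact conic dual for feasible $(P)$. Unlike $(P)$, it has infinitely many constraints.

## 5 The Shortest Extended Dual System

Fix a set $\Omega\subseteq\mathcal B^p$. We build systems on which facial reduction proceeds one equation at a time.

**Chains** A *chain of length $k$* on a Hilbert space $G$ consists of a pencil $M$ and fixed bounded quadratic forms $q_2,\dots,q_k$. We put

$$E_1(\omega)=\ker M(\omega),\qquad E_j(\omega)=\{\xi\in E_{j-1}(\omega)\mid q_j(\xi)=0\},$$

and require that $q_j\ge0$ on $E_{j-1}(\omega)$ for all $\omega\in\Omega$. By the Cauchy–Schwarz inequality, each $E_j(\omega)$ is a closed subspace.

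Let $Q_j$ be the operator of $q_j$. Writing $Z\succeq0$ as $\sum_l z_lz_l^*$, induction on $j$ gives

$$\langle M(\omega)^*M(\omega),Z\rangle=\langle Q_2,Z\rangle=\dots=\langle Q_k,Z\rangle=0\iff \text{all } z_l\in E_k(\omega). \tag{5.1}$$

Countably many chains of length $k$, on spaces $G_1,G_2,\dots$, can be *joined*. On $G_0\oplus G_1\oplus G_2\oplus\cdots$, where $G_0$ holds new variables, we stack their pencils and any countable list of further pencil equations. For each $j$ we add up their forms $q_j$, with small positive weights.

The result is a chain of length $k$. Its $j$th space consists of the vectors that satisfy the further equations, and whose components lie in the $j$th spaces of the given chains. Indeed, at each step a sum of nonnegative terms vanishes iff every term does.

**Lemma 5.1. (One equation per level)** *Let $k\geq1$, and let $f:\Omega\to[0,\infty]$ have level $k$. There are a chain of length $k$, a linear functional $t$ of norm one, and a quadratic form $q$ with $|q(\xi)|\le\|\xi\|^2$, such that:*

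*(1) if $f(\omega)=\infty$, then $E_k(\omega)=\{0\}$;*

*(2) if $f(\omega)<\infty$, then $E_k(\omega)$ is spanned by one vector $g$, with*

$$t(g)=1,\qquad q(g)=f(\omega),\qquad\|g\|^2\le3(1+f(\omega)).$$

**Proof for $k=1$** Let $(e_a)$ be an orthonormal basis of $H$. The functions

$$\langle\omega_ie_a,e_{a'}\rangle,\qquad\langle\omega_i^2e_a,e_a\rangle \tag{5.2}$$

embed $\Omega$ homeomorphically into a compact metrizable cube. This holds because weak convergence of vectors, together with convergence of their norms, is norm convergence.

The function $f$ is lower semicontinuous. Extend it to a lower semicontinuous function on the cube, by taking the supremum of $\inf_{N\cap\Omega}f$ over the neighborhoods $N$ of a point. By Baire's theorem on semicontinuous functions, $1+f$ is the limit of continuous functions $0=\varphi_0<\varphi_1<\varphi_2<\cdots$.

We choose polynomials $r_n$ in the coordinates (5.2) so that $s_n=r_1^2+\dots+r_n^2$ satisfies $\varphi_{n-1}<s_n<\varphi_n$. Starting from $s_0=0$, it suffices to let $r_n$ be a close uniform approximation to

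$$\big(\tfrac12(\varphi_{n-1}+\varphi_n)-s_{n-1}\big)^{1/2},$$

which exists by the Stone–Weierstrass theorem. Then

$$\sum_n r_n(\omega)^2=1+f(\omega).$$

A scalar variable $u$ can be multiplied by $\langle\omega_ie_a,e_{a'}\rangle$ using a pencil equation: introduce the vector $z=\omega_i(ue_a)$, and read off $\langle z,e_{a'}\rangle$. The second kind of coordinate takes two such equations.

Start from a scalar variable $t$, and repeat this. For each $n$ we get finitely many pencil equations that determine an auxiliary vector $z^n$ from $t$, so that $r_n(\omega)t$ is a fixed bounded linear functional of $(t,z^n)$. The ratio $\|z^n\|/|t|$ is bounded on $\Omega$. After rescaling the variable $z^n$, we may assume $\|z^n\|\le2^{-n}|t|$.

Let $G$ be the Hilbert space of all $(t,\eta,z^1,z^2,\dots)$ with $\eta\in\ell^2$. Stack the above equations and the equations $\eta_n=r_n(\omega)t$. If $f(\omega)=\infty$, then $\eta\in\ell^2$ forces $t=0$, and the kernel is zero. Otherwise the kernel is a line. Its point with $t=1$ has $\|\eta\|^2=1+f(\omega)$, and squared norm at most $3+f(\omega)$. Take $q=\|\eta\|^2-t^2$.

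**Proof of the step from $k$ to $k+1$** Let $f$ have level $k+1$. We first show that

$$f=\sum_n a_n^2\beta_n,\qquad \beta_n=1_{S_n}-1_{S_n'},\qquad S'_n\subseteq S_n,\quad S_n,S_n'\in\Sigma^0_k, \tag{5.3}$$

with constants $a_n\geq0$.

For each positive rational $r$, write $\{f>r\}$ as a countable union of $\Pi^0_k$ sets. This gives $f=\sup_j\rho_j1_{F_j}$, with $\rho_j>0$ and $F_j\in\Pi^0_k$. The partial maxima increase to $f$. Each increment is a nonnegative combination of indicators of atoms of the algebra generated by finitely many $F_j$. Such an atom has the form $S\cap F$, with $S\in\Sigma^0_k$ and $F\in\Pi^0_k$, and its indicator is $1_S-1_{S\setminus F}$. This proves (5.3).

Introduce new variables $t\in\mathbb R$ and $\eta\in\ell^2$, and the linear forms

$$\lambda_n=\delta_n(\eta_n-a_nt),\qquad\mu_n=\delta_n\eta_n.$$

Choose $\delta_n>0$ so small that $\sum_n(\lambda_n^2+\mu_n^2)\le(t^2+\|\eta\|^2)/6$ for all $t,\eta$.

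For each $n$ take four chains from the induction hypothesis. Two are for $1_{S_n}$, in variables $\xi_{n1},\xi_{n2}$. Two are for $1_{S_n'}$, in variables $\xi_{n3},\xi_{n4}$. Denote their functionals by $t_{ni}$, and their output forms by $q_{ni}$. Join all these chains, with the further equations

$$t_{n1}=t_{n3}=\lambda_n,\qquad t_{n2}=t_{n4}=\mu_n.$$

Each of the given chains has a spanning vector of squared norm at most $6$. Hence the joined space $E_k(\omega)$ contains exactly one vector for each $(t,\eta)$, and its squared norm is at most $3(t^2+\|\eta\|^2)$.

Define the bounded form

$$q_{k+1}=\sum_n\big(\mu_n^2+q_{n1}-q_{n2}-q_{n3}+q_{n4}\big).$$

It does not depend on $\omega$. Since $\beta_n(\omega)\in\{0,1\}$, on $E_k(\omega)$ it equals

$$\sum_n\big(\mu_n^2+\beta_n(\omega)(\lambda_n^2-\mu_n^2)\big)=\sum_n\delta_n^2\big(\eta_n-a_n\beta_n(\omega)t\big)^2.$$

So we have a chain of length $k+1$, and $E_{k+1}(\omega)$ is given by $\eta_n=a_n\beta_n(\omega)t$.

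If $f(\omega)=\infty$, then (5.3) forces $t=0$, and the space is zero. Otherwise it is a line, whose point with $t=1$ has $\|\eta\|^2=f(\omega)$. Take $q=\|\eta\|^2$. ■

**Proposition 5.2.** *If $v:\Omega\to[-\infty,\infty]$ has level $k\geq1$, then $v$ is the value of a program of the form $(D)$ with $k+1$ equations. Finite values are attained in rank one.*

**Proof** For $n\ge1$ apply Lemma 5.1 to $f_n=\max(v+n,0)$. Call the resulting functionals $t_n$, and the output forms $q^{(n)}$. Join the chains, with a new variable $\zeta\in\ell^2$ and the equations $\zeta_n=\sqrt n\,t_n$. Let $Q_0$ and $Q_{k+1}$ be the operators of

$$q_0=\sum_nq^{(n)}-\|\zeta\|^2,\qquad q_{k+1}=\sum_nt_n^2.$$

If $v(\omega)=\infty$, then $E_k(\omega)=\{0\}$. By (5.1), the program $(D)$ is infeasible.

Otherwise, on $E_k(\omega)$ we have

$$q_0=\sum_nt_n^2\max(v(\omega),-n).$$

For each $n$, this space contains a vector with $t_n=1$ and all other $t_{n'}=0$. It gives a feasible solution of rank one, with objective value $\max(v(\omega),-n)$.

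If $v(\omega)=-\infty$, it follows that $(D)$ is unbounded. If $v(\omega)$ is finite, these solutions have value $v(\omega)$ for large $n$. They are optimal by (5.1), since $q_0\ge v(\omega)q_{k+1}$ on $E_k(\omega)$. ■

**Proof of Theorem 1.1** The first statement follows from Theorem 3.3 and Proposition 5.2.

For the second, let $f=\infty$ where $(P)$ is feasible, and $f=0$ elsewhere. By Theorem 3.3, $f$ has level $m$. Take its chain from Lemma 5.1, and let $Q_{m+1}=I$. By (5.1), the constraints of $(D)$ are feasible iff $E_m(\omega)\ne\{0\}$, that is, iff $(P)$ is infeasible. ■

**Proof of Theorem 1.3** Clearly (3) implies (2). After scaling the data by a constant, Theorem 3.3 shows that (2) implies (1).

Assume (1). There are rationals $\rho_n$ and sets $F_n\in\Pi^0_{m-1}$ with

$$v(\omega)=\sup\{\rho_n\mid\omega\in F_n\},\qquad\sup\emptyset=-\infty.$$

Apply Lemma 5.1, with $k=m-1$, to the function that is $0$ on $F_n$ and $\infty$ elsewhere. Join these chains, with $\zeta\in\ell^2$ and the equations $\zeta_n=|\rho_n|^{1/2}t_n$. In the final space, $t_n$ can be nonzero exactly when $\omega\in F_n$, and then it can be the only nonzero one.

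Take the $m-1$ equations in (5.1), and normalize the form $\sum t_n^2$ to one. As the objective take $\sum\operatorname{sign}(\rho_n)\zeta_n^2$, which equals $\sum\rho_nt_n^2$ on the final space. The value of this program is $v(\omega)$. Scaling the homogeneous equations normalizes the data. ■

**Proof of Theorem 1.2** By (B3), choose $E\subseteq[-1,1]$ in $\Sigma^0_m\setminus\Pi^0_m$. We use Theorem 1.3 with $\Omega=\{sI\mid s\in[-1,1]\}$. The Hilbert space constructed there is infinite dimensional, so we can identify it with $H$.

Each $v$ of level $m$ thus gives a norm continuous curve of programs $(P_s)$ with value $v(s)$. The rule assigns to it a strongly continuous curve $(P_s')$. Its data are bounded, by the uniform boundedness principle. Let $b'(s)$ be its right hand side.

For (1), take $v=1+1_E$, and suppose the values always agree. Then $b'(s)\neq0$, since a homogeneous minimization program has value $0$ or $-\infty$. By Theorem 3.3, with the objective negated, the set where $(P'_s)$ has value less than $2$ is in $\Sigma^0_m$. This set is the complement of $E$, a contradiction.

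For (2), take $v=0$ on $E$ and $v=-\infty$ elsewhere. The set where $(P'_s)$ is feasible is the union of the closed set $\{b'=0\}$ and a $\Sigma^0_m$ set. Since $m\geq2$, it is in $\Sigma^0_m$. So it is not the complement of $E$. ■

**Remark 5.3.** The operators in $(D)$ depend only on $H$ and $m$. However, they come from approximation arguments, and we make no claim about their use in computation. The system of Section 4 is the one that displays the multipliers.

## 6 The Reach and the Limits of Extended Duality

**The inequality form** The form studied in [11] has finitely many variables, and one conic inequality. Its operator version includes linear programs with countably many inequalities.

**Corollary 6.1.** *Fix $n$. For normalized data, the program*

$$\sup\{\langle c,x\rangle\mid x_1A_1+\dots+x_nA_n\preceq B\}$$

*has an exact dual of the form $(D)$ with three equations. Finite dual values are attained.*

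**Proof** The value exceeds $r$ iff, for some integer $N\geq 1$, there is a feasible $x$ with $\|x\|\le N$ and $\langle c,x\rangle\ge r+1/N$. For each $N$ this is a closed condition on the data. So the value has level $2$, and Proposition 5.2 applies. ■

**Other kinds of certificates** The failure in Example 4.1 is not peculiar to Ramana's formulas. Call a certificate system *weak\* closed* if its certificates $w$ lie in a dual Banach space and, for each $N$, the valid pairs $(\omega,w)$ with $\|w\|\le N$ form a closed set. Here $\omega$ has the norm topology, and $w$ the weak\* topology. Ramana's system in bounded operators is of this kind.

**Corollary 6.2.** *Let $H$ be infinite dimensional.*

*(1) For $m\ge2$, infeasibility of $(P)$ is not equivalent to the solvability of a weak\* closed system.*

*(2) For $m\geq4$, it is not equivalent to the solvability of every member of a sequence of such systems.*

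*(3) For $m\ge2$, its indicator function is not an $(m-1)$-fold iterated pointwise limit of norm continuous functions of the data.*

**Proof** Restrict the data to the curve in the proof of Theorem 1.2(2). There the infeasible parameters do not form a $\Sigma^0_m$ set. By weak\* compactness of balls, a weak\* closed system is solvable on a $\Sigma^0_2$ set. A countable intersection of such sets is in $\Pi^0_3\subseteq\Sigma^0_4$. By (B2), the limit in (3) would be $\Sigma^0_m$-measurable. ■

Part (2) rules out Farkas lemmas that ask for an approximate certificate of this kind at every accuracy. Part (3) says that the number of nested limits needed to decide feasibility must grow with $m$, as it does in the FRA. Counting limits in this way is the idea behind Hansen's Solvability Complexity Index [4].

The same complexity appears when only the right hand side varies.

**Corollary 6.3.** *For each $m\ge2$ there are $m+2$ fixed bounded self-adjoint operators for which the cone $\{\mathcal AX\mid X\succeq0\}\subseteq\mathbb R^{m+2}$ is not in $\Pi^0_m$.*

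**Proof** Take $E\subseteq[-\frac12,\frac12]$ in $\Sigma^0_m\setminus\Pi^0_m$. The proof of Theorem 1.3 gives a chain of length $m-1$, with pencil $M_0+sM_1$, whose final space is nonzero iff $s\in E$.

Let $R$ be the backward shift on $\ell^2$, and put $\widetilde M=M_0\otimes I+M_1\otimes R$. Use the operators

$$\widetilde M^*\widetilde M,\quad Q_j\otimes I\ \ (2\le j\le m-1),\quad I,\quad I\otimes\tfrac12(R+R^*),\quad I\otimes R^*R.$$

For the right hand side $(0,\dots,0,1,s,s^2)$, the last three equations hold iff $\operatorname{tr}X=1$ and $(I\otimes(R-s))X=0$. The kernel of $R-s$ is a line. On its tensor product with $G$, the operator $\widetilde M$ acts as $M_0+sM_1$. So this right hand side is feasible iff $s\in E$, and (B1) gives the claim. ■

**What cannot be changed in Theorem 1.1** Let $H$ be infinite dimensional.

(i) *The data cannot enter finitely many scalar equations affinely.* Consider $\langle A,X\rangle=1$, which is infeasible for $A=0$. A certificate for $A=0$ would remain valid for all contractions in a subspace of finite codimension. That subspace contains a pair $\pm A\neq0$, and one of the two is feasible.

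(ii) *Linear programs need semidefinite duals.* Suppose the data are diagonal, with columns $a_n\in\mathbb R^m$, and $b=\sum x_na_n$ for some $x\in\ell^1_+$. By separation, $b$ is in the relative interior of the cone generated by the $a_n$ with $x_n>0$. So there is a finitely supported solution, and feasibility is an $F_\sigma$ condition for every finite $m$.

Now let $\alpha\in[0,1]^{\mathbb N}$. The system $x\geq0$, $\sum x_n=1$, $\sum2^{-n}\alpha_nx_n=0$ is infeasible iff all $\alpha_n>0$. This is a dense $G_\delta$ set with dense complement, so it is not $F_\sigma$. Hence this family has no diagonal alternative system with finitely many equations and continuous dependence on $\alpha$.

(iii) *The number of equations in $(P)$ must be finite.* We use the standard reduction from trees. Index diagonal variables by finite sequences $\sigma$ of natural numbers, and fix summable weights $w_\sigma>0$. For a tree $\mathcal T$ consider

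$$x\ge0,\qquad x_\emptyset=1,\qquad\sum_ix_{\sigma i}=\tfrac12x_\sigma\ \ \text{for all }\sigma,\qquad\sum_{\sigma\notin\mathcal T}w_\sigma x_\sigma=0.$$

This has a summable solution iff $\mathcal T$ has an infinite branch. The trees without one do not form an analytic set [6, Section 27.A]. So infeasibility cannot be characterized by certificates from any Polish space, if their validity is a Borel condition.

**Open questions** Theorem 4.2 represents $F^*_{\min}$, while Theorem 1.1 reproduces only the value and the feasibility status. It would be useful to have a dual with finitely many equations in which the reducing certificates are visible. Also, the Borel complexity of feasibility is bounded for diagonal data, and unbounded for general data. We do not know for which von Neumann algebras it is bounded.

## References

[1] J.M. BORWEIN and A.S. LEWIS. Partially finite convex programming, Part I: Quasi relative interiors and duality theory. *Mathematical Programming*, 57:15–48, 1992.

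[2] J.M. BORWEIN and H. WOLKOWICZ. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

[3] R.J. DUFFIN. Infinite programs. In *Linear Inequalities and Related Systems*, pages 157–170. Princeton University Press, 1956.

[4] A.C. HANSEN. On the Solvability Complexity Index, the n-pseudospectrum and approximations of spectra of operators. *Journal of the American Mathematical Society*, 24:81–124, 2011.

[5] H. HU. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757, 2026.

[6] A.S. KECHRIS. *Classical Descriptive Set Theory*. Springer, 1995.

[7] I. KLEP and M. SCHWEIGHOFER. An exact duality theory for semidefinite programming based on sums of squares. *Mathematics of Operations Research*, 38:569–590, 2013.

[8] K.O. KORTANEK and Q. ZHANG. Perfect duality in semi-infinite and semidefinite programming. *Mathematical Programming*, 91:127–144, 2001.

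[9] A.S. LEWIS. Facial reduction in partially finite convex programming. *Mathematical Programming*, 65:123–138, 1994.

[10] M. LIU and G. PATAKI. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167:435–480, 2018.

[11] G. PATAKI. A simple derivation of a facial reduction algorithm and extended dual systems. Technical report.

[12] G. PATAKI. Strong duality in conic linear programming: facial reduction and extended duals. In *Computational and Analytical Mathematics*. Springer, 2013. arXiv:1301.7717.

[13] M.V. RAMANA. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77:129–162, 1997.

[14] M.V. RAMANA, L. TUNÇEL, and H. WOLKOWICZ. Strong duality for semidefinite programming. *SIAM Journal on Optimization*, 7:641–662, 1997.
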